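# Limits to the speed and accuracy of switching in a one-pattern attractor network with synaptic depression and facilitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synaptic facilitation has been reported to make switching between attractors both faster and more accurate. We study how far this can go in a network of binary neurons with one unbiased pattern, zero thresholds and a recovery time of at least two steps, in the thermodynamic limit. Suppose that the release fraction stays above a fixed $U>0$, is never lowered by a spike and is never raised by silence. We prove that the switching rate $\nu$ and the time-averaged retrieval error $\bar\varepsilon$ satisfy $\nu\le(2+o(1))\,\bar\varepsilon\ln(1/\bar\varepsilon)$ as $\bar\varepsilon\to0$. The standard facilitation rule attains this bound, while the best constant without facilitation is $2U$. The gain from facilitation is therefore asymptotically $1/U$. If $U$ may vanish with the error, a designed mixture of depressing and facilitating synapses reaches a rate of order $\sqrt{\bar\varepsilon}/\ln(1/\bar\varepsilon)$. This is optimal up to the logarithm among rules for which a spike at most doubles the release fraction and this fraction is at most $1-1/\tau_{\rm rec}$.

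## 1 Introduction and model

An attractor network with static synapses remains in the memory that it has retrieved. With depressing synapses, the activity may instead move spontaneously between attractors (Pantic et al., 2002). Torres, Cortes, Marro and Kappen (2007) added facilitation to this model. They found numerically, for one stored pattern, that it raises both the frequency of the oscillations and the overlap reached in them, and concluded that it gives quicker access to the memory with a smaller error.

Later work has determined storage capacities and phase diagrams with facilitation (Mejias and Torres, 2009; Mejias et al., 2012), classified the instabilities which lead to switching (Otsubo et al., 2010; Katori et al., 2013), and measured periods in simulations (Murata et al., 2014). Dwell times have been computed for particular rate models (Kilpatrick, 2013; Betteti et al., 2026), and the thermodynamic cost of retrieval has been studied in driven memories (Rooke et al., 2026). To our knowledge, none of this work bounds the rate of spontaneous switching in terms of the error, uniformly in the synaptic parameters.

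In this paper we obtain such a bound, with its sharp constant at small error, for a large class of facilitation rules. We also construct a network which goes far beyond it once the resting release fraction is allowed to vanish. The switching mechanism involved is the familiar *escape* of a suppressed population (Wang and Rinzel, 1992). The main task is to show that no other trajectory, periodic or not, switches with fewer errors.

Consider $N$ neurons $s_i\in\{0,1\}$ and one pattern $\xi$ of mean activity $1/2$. The neurons are updated in parallel at temperature $T>0$, with zero thresholds:
$$\mathrm{Prob}\{s_i(t+1)=1\}=\tfrac12\{1+\tanh[2h_i(t)/T]\},\qquad h_i=\frac1N\sum_j(2\xi_i-1)(2\xi_j-1)\,x_jF_js_j. \tag{1}$$
Here $x_j\in[0,1]$ is the fraction of available resources, and $F_j$ is the fraction of these that a spike releases. A prime will denote the value one step later. We write $\tau=\tau_{\rm rec}$ and assume $\tau\ge2$ throughout. Depression is described by
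$$x_j'=x_j+(1-x_j)/\tau-x_jF_js_j. \tag{2}$$
The *standard rule* for facilitation, which Torres et al. (2007) adapt from Tsodyks et al. (1998), is
$$F_j=U+(1-U)u_j,\qquad u_j'=u_j-u_j/\tau_{\rm fac}+U(1-u_j)s_j. \tag{3}$$

More generally, a *facilitation rule* lets $F_j(t)$ be any function of the earlier states of neuron $j$ and of a random label attached to it, provided that
$$0<U\le F_j\le V\le1,\qquad F_j'\ge F_j\ \text{ if }s_j=1,\qquad F_j'\le F_j\ \text{ if }s_j=0. \tag{4}$$
This allows any number of time scales, as well as differences between neurons. Pure depression is the case $V=U$.

For $U<1$, the standard rule satisfies (4) with $V=1$ when $\tau_{\rm fac}\ge1/(1-U)$ and $0\le u_j(0)\le u^*\equiv U\tau_{\rm fac}/(1+U\tau_{\rm fac})$. Indeed, a spike multiplies $u^*-u_j$ by $1-U-1/\tau_{\rm fac}$. For $U=0.1$, this covers all $\tau_{\rm fac}\ge10/9$.

## 2 Mean-field solution

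Let $\pm$ denote the populations with $\xi_i=1$ and $\xi_i=0$. In each of them we take the labels and initial synaptic states to be independent and identically distributed across neurons. The initial spikes are independent of these and of each other, with probabilities $m_\pm(0)$ which add up to one. We let $N\to\infty$ before taking time averages.

In this limit the neurons fire independently, with deterministic probabilities $m_\pm(t)$. To see this, drive the network and a family of such independent neurons with the same random numbers. By the law of large numbers and induction on $t$, the fields converge, and the fraction of neurons whose histories differ tends to zero. In particular, $s_j(t)$ is independent of the past of neuron $j$ (compare Igarashi et al., 2010).

Define
$$X=\tau x,\qquad Y_\pm=\langle X\rangle_\pm,\qquad A_\pm=\langle FX\rangle_\pm,\qquad c=\frac{2}{T\tau},\qquad \sigma(v)=\frac1{1+e^{-v}}.$$
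We call $A_\pm$ the *gains*. Equations (1) and (2) become
$$m_+'=1-m_-'=\sigma\big(c[A_+m_+-A_-m_-]\big),\qquad Y_\pm'=Y_\pm+1-Y_\pm/\tau-A_\pm m_\pm. \tag{5}$$
We do not factorise $\langle FX\rangle$, so these equations are exact. Notice that $UY_\pm\le A_\pm\le Y_\pm\le\tau$. Also, $X'\le X+1$ always, and $X'\ge\max(X,1)$ after a silent step.

The overlap is $m=m_+-m_-$. The *error* $\varepsilon=(1-|m|)/2$ is the fraction of neurons which disagree with the nearer of the pattern and the anti-pattern. A *switch* is a change in the sign of $m$, with zero counted as positive. We study
$$\nu=\limsup_{n\to\infty}\frac{\#\{\text{switches before time }n\}}{n},\qquad \bar\varepsilon=\limsup_{n\to\infty}\frac1n\sum_{t<n}\varepsilon(t).$$

A *dwell* is a maximal interval of constant sign, and its *cost* is the sum of $\varepsilon(t)$ over it. During a dwell, the *active* population fires with probability $1-\varepsilon$ and the *silent* one with probability $\varepsilon$. We write $a,b$ for their respective gains and $Y_a,Y_b$ for their resources. The silent population fires at the next step with probability $\sigma(H)$, where
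$$H=c\,[\,b\varepsilon-a(1-\varepsilon)\,]. \tag{6}$$
If $H<0$, the dwell continues and $\varepsilon'\le e^H$. Moreover,
$$Y_a'\le(1-U/2)Y_a+1. \tag{7}$$

By (5), the total release $R=A_+m_++A_-m_-$ has time average at most 2. Since $\varepsilon'\ge e^{-cR}/2$, Jensen's inequality gives
$$\bar\varepsilon\ge e^{-2c}/2. \tag{8}$$
A small error therefore requires a large $c$. The natural variables are then
$$\Lambda=e^{c-1}/c,\qquad y=c\Lambda\varepsilon,\qquad z=b/\Lambda,$$
for which $cb\varepsilon=zy$. For $0\le z\le1$, let $w(z)\in[1/e,1]$ be the smaller fixed point of $y\mapsto e^{zy-1}$. It is the inverse of the increasing function $(1+\ln w)/w$, so that
$$\int_0^1w(z)\,dz=1-\int_{1/e}^1\frac{1+\ln w}{w}\,dw=\frac12. \tag{9}$$
This integral is the origin of the sharp constant below.

## 3 Main results

We first bound the switching rate when $U$ is fixed.

**Theorem 1.** *For every rule (4), every $T>0$ and $\tau\ge2$, and every initial state as in Section 2,*
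$$\nu\le(2V+o(1))\,\bar\varepsilon\ln(1/\bar\varepsilon)\qquad\text{as }\bar\varepsilon\to0.$$
*The term $o(1)$ depends only on $U$ and $\bar\varepsilon$.*

*Proof.* By (8), we may take $c$ large. Put
$$K=10/U,\qquad\kappa=U^2/16,\qquad\delta=\kappa/(K+2),\qquad t_0=\lceil c^2\rceil.$$
Call a dwell *good* if it lasts at most $e^{3c}$ steps and has $\varepsilon\le\delta$ and $R\le e^{3c}$ throughout. Call it *regular* if it is good, together with its two predecessors and its successor. Dwells which are not good occur at a rate of at most $\bar\varepsilon/\delta+3e^{-3c}$. By (8), those which are not regular thus have rate $O(\bar\varepsilon)$. We claim that
$$\text{a regular dwell lasts at least }\Lambda/2\text{ steps and costs at least }\frac{1-o(1)}{2cV}. \tag{10}$$

Granting this, we have
$$\nu\le O(\bar\varepsilon)+\min\{2/\Lambda,\ (2V+o(1))\,c\,\bar\varepsilon\}.$$
If $c\le\ln(1/\bar\varepsilon)+\ln\ln(1/\bar\varepsilon)$, the second entry gives the theorem. Otherwise the first entry is $O(\bar\varepsilon)$. It remains to prove (10), which we do in five steps.

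*(i) A regular dwell starts with $Y_b\le K$.* We work in the preceding dwell and count time from its first step. Once $Y_a\le K$, (7) preserves this inequality up to the start of the next dwell, where the roles are exchanged. Suppose, then, that $Y_a>K$ throughout, so that $a\ge10$.

The bound on $R(-1)$ gives $Y_b(-1)\le2e^{3c}/U$, and hence $b\le e^{4c}$ throughout. The switch after time $-1$ requires $a(-1)\ge b(-1)$, and we also have $Y_a(0)\ge Y_a(-1)/2$. Therefore
$$b(0)\le Y_b(-1)+1\le2Y_a(0)/U+1\le3a(0)/U^2,$$
so $b\varepsilon\le a/4$ at time 0. Whenever this inequality holds, $H\le-ca/2\le-5c$. The dwell then continues, and $b'\varepsilon'\le e^{-c}\le a'/4$. It would never end, which is a contradiction.

*(ii) The error becomes exponentially small.* From now on, time is counted from the start of the regular dwell. By (i), $b(t)\le\min(K+t,\tau)$.

A neuron which was silent at time $-1$ has $X(0)\ge1$, so $a(0)\ge U/2$. A neuron which fires at time $t-2$ has $x(t-1)\le\max(1-U,1/\tau)\le1-U/2$, and thus $X(t)\ge1-x(t-1)\ge U/2$. Hence $a(t)\ge U^2/4$ for $t\ge2$. It follows that
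$$t\ne1\ \text{ and }\ b\varepsilon\le\kappa\quad\Longrightarrow\quad H\le-\kappa c. \tag{11}$$

This applies at $t=0$ and gives $\varepsilon(1)\le e^{-\kappa c}$, whence $H(1)\le1$. A switch at this point would leave $\varepsilon(2)\ge\sigma(-1)>\delta$, although the next dwell is good. So the dwell contains $t=2$, where (11) applies because $\varepsilon\le\delta$. It continues to apply as long as $\min(K+t,\tau)\le\kappa e^{\kappa c}$. Thus $\varepsilon(t)\le e^{-\kappa c}$ for $3\le t\le t_0$. Since the dwell does end, we also learn that $\tau>\kappa e^{\kappa c}$.

*(iii) The active gain is at least $1-o(1/c)$.* Let $n=\lceil c\rceil$, and suppose that a neuron fires on $2n$ consecutive steps. After the first $n$ of them,
$$x\le\zeta\equiv(1-U)^n+1/(U\tau).$$
On each remaining step, (4) shows that $g=FX$ satisfies
$$g'\ge FX'\ge(1-F)g+F(1-\zeta).$$
At the end, therefore, $g\ge1-\zeta-(1-U)^n=1-o(1/c)$.

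If $\varepsilon\le e^{-\kappa c}$ on the part $[t-2n,t]$ of the dwell, all but a fraction $2ne^{-\kappa c}$ of the active neurons have such a history. At time $t$ we then have
$$H\le-c+zy+o(1). \tag{12}$$
When the right side is negative, the dwell continues with $y'\le\exp(zy-1+o(1))$.

*(iv) The silent gain must grow to about $\Lambda$.* Fix $0<\eta<1/4$. By (ii), $zy=o(1)$ at time $t_0-1$, so (12) gives $y(t_0)\le1$. If $y\le1$ and $z\le1-\eta$, then (12) shows that the dwell continues with $y'\le1$. The dwell consequently contains a first time $t^*>t_0$ with $z>1-\eta$, and $y\le1$ on $[t_0,t^*]$.

A silent step increases $FX$ by at most $V$, while $F'X'\le X+V$ after a spike. Thus, on $[t_0,t^*)$,
$$b'\le b+V+\varepsilon b/U\le b+V+1/(cU),$$
and so
$$z(t)\ge1-\eta-(V+o(1))(t^*-t)/\Lambda\qquad(t_0\le t\le t^*). \tag{13}$$
Since $z(t_0)=o(1)$, we obtain $t^*-t_0\ge(1-\eta-o(1))\Lambda/V$. This proves the first half of (10).

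*(v) The cost of waiting.* We have $Y_a(0)\le2e^{3c}/U$, so (7) gives $Y_a\le K$ from $t_0$ on. By (5), $1-a(1-\varepsilon)\ge Y_a'-Y_a$. Using $\varepsilon'=(1-\varepsilon')e^H$, we find on $[t_0,t^*)$ that
$$\ln y'\ge-1+zy+c\,(Y_a'-Y_a)-o(1).$$

Average this over a block $J$ of $t_0$ consecutive steps. The resource term telescopes and contributes at least $-cK/t_0=-o(1)$. Let $\bar y$ be the mean of $y$ on $J$, and let $z_J$ be the minimum of $z$ there. Jensen's inequality gives
$$\ln(\bar y+1/t_0)\ge-1+z_J\bar y-o(1).$$
Hence $1/e-o(1)\le\bar y\le1$ and $(1+\ln\bar y)/\bar y\ge z_J-o(1)$. By uniform continuity, $\bar y\ge w(z_J)-o(1)$. Summing over disjoint blocks and using (13), we get
$$\sum_t\varepsilon(t)\ge\frac1{c\Lambda}\cdot\frac\Lambda V\left(\int_0^{1-\eta}w(z)\,dz-o(1)\right).$$
Since $\eta$ is arbitrary, (9) completes the proof. ∎

The bound is attained within the original model. Some care is needed, because a single step with $|m|$ far from 1 would cost much more than the whole allowance $1/(2cV)$. We therefore choose the temperature so that the overlap always jumps directly between values close to $1$ and $-1$.

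**Theorem 2.** *Fix $0<U<1$, and set $\tau=e^{6c}$ and $T=2/(c\tau)$. Consider either pure depression, with $V=U$, or the standard rule with $\tau_{\rm fac}=e^{12c}$ and $V=1$. Suppose that initially*
$$1\le a\le2\Lambda,\qquad|b-1|\le3e^{-2c/3},\qquad\varepsilon\le e^{-c}, \tag{14}$$
*and, for the standard rule, that $\langle1-F\rangle_\pm\le\Lambda/\tau_{\rm fac}$ (for instance, $u_j=u^*$). There are arbitrarily large $c$ for which every such trajectory switches exactly every $L=(1+o(1))\Lambda/V$ steps, with*
$$\bar\varepsilon=(1+o(1))\,e^{1-c}/2,\qquad\nu=(2V+o(1))\,\bar\varepsilon\ln(1/\bar\varepsilon).$$

*Proof.* Write $q$ for the firing probability of the population which is silent at the start of a dwell. We compare the network with the map
$$a'=a+V[1-a(1-q)],\qquad b'=b+V[1-bq],\qquad q'=\sigma(H),\qquad H=c[bq-a(1-q)]. \tag{15}$$

With $D=\langle(V-F)X\rangle$, equation (5) shows that each true gain obeys (15) up to the additive term $D-D'-VY/\tau$. For pure depression, $D=0$. For the standard rule, $D\le\tau\langle1-F\rangle$ and
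$$\langle1-F\rangle_\pm'\le(1-Um_\pm)\langle1-F\rangle_\pm+1/\tau_{\rm fac}.$$
As long as the populations alternate every $L$ steps and the gains are $O(\Lambda)$, we thus have $\langle1-F\rangle=O(\Lambda/\tau_{\rm fac})$, and the additive terms are at most $e^{-4c}$ in size. By induction, it suffices to follow one dwell of (15) under such perturbations and to recover (14) at its end.

*(i) A reference orbit.* Start the unperturbed map at $q_0=\sigma(-c)$, $a_0=1/(1-q_0)$, $b_0=1$. Let $n$ be the first time with $q_n\ge e^{-2c/3}$. While $q\le Q$, the interval $1\le a\le1/(1-Q)$ is invariant. With $y=c\Lambda q$ and $z=b/\Lambda$, it follows that
$$y'=(1-q')\exp(zy-1+o(1))\qquad(t<n).$$
While $y\le4$ and $z\le2$, the gain $b$ grows by $V+o(1)$ per step. For any fixed small $\eta>0$, we use three properties of the map $y\mapsto e^{zy-1}$.

- For $z\le1-\eta$, it is a contraction of $[0,1]$ into $[0,e^{-\eta}]$. Since $y_0=w(0)+o(1)$, we have $y=w(z)+o(1)$ in this range.
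- For $z\ge1+\eta$, it multiplies $y$ by at least $1+\eta$. Hence $y$ first exceeds 4 at a time $(1+o(1))\Lambda/V$.
- For $z\ge0.9$ and $y\ge4$, it multiplies $y$ by at least 3. Since $b'\ge(1-q)b$, we keep $z=1+o(1)$ during this growth. After $O(\ln c)$ steps, either time $n$ has been reached or $zy\ge c/2$, and in the latter case it is reached at the next step.

Thus $n=(1+o(1))\Lambda/V$. Each $q_t$ is continuous in $c$, so $n$ is locally constant wherever $q_n>e^{-2c/3}$. Since $n\to\infty$, there are arbitrarily large $c$ with
$$q_n=e^{-2c/3}.$$
We choose such a $c$ and set $L=n+1$. By (9), $\sum_{t\le n}q_t=(1+o(1))/(2cV)$.

*(ii) The start of a perturbed orbit.* Tildes denote a perturbed orbit starting in (14). Apart from the perturbations, subtraction gives
$$\begin{aligned}
\tilde a'-a'&=[1-V(1-\tilde q)](\tilde a-a)+Va(\tilde q-q),\\
\tilde b'-b'&=(1-V\tilde q)(\tilde b-b)-Vb(\tilde q-q),\\
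\tilde H-H&=c\,[(a+b)(\tilde q-q)+\tilde q(\tilde b-b)-(1-\tilde q)(\tilde a-a)].
\end{aligned} \tag{16}$$
Put $\alpha=|\tilde a-a|$, $\beta=|\tilde b-b|$ and $d=|\tilde q-q|$.

Up to $t_0=\lceil c^2\rceil$, both orbits have $a\ge1-e^{-4c}/V$, $b=O(c^2)$ and, by induction, $q\le2e^{-c}$. Then (16) yields $\beta=O(e^{-2c/3})$ and
$$\alpha'\le(1-V/2)\alpha+2Vd+e^{-4c},\qquad d'\le2ce^{-c}\,[O(c^2)d+2e^{-c}\beta+\alpha]. \tag{17}$$
The first of these inequalities holds throughout the dwell. Together they give
$$(\alpha+4d)'\le(1-V/4)(\alpha+4d)+O(ce^{-8c/3}).$$
Hence $\alpha$ and $d$ are $O(ce^{-8c/3})$ at time $t_0$.

*(iii) The slow stage.* We show that the distance between the orbits remains a small fraction of one time step. Let $\Delta$ denote forward differences along the reference orbit. They also obey (16), with the tilde orbit replaced by the reference advanced by one step.

Set $\gamma=V/80$, and let $t_1$ be the first time with $\Delta q_t>\gamma e^{-c}$. By (i), $t_1=(1+o(1))\Lambda/V$. Also, $y\le4$ and $\Delta b\ge V/2$ before $t_1$, and $y$ is bounded up to $t_1+1$.

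Initially, $\Delta a_0=0$ and $\Delta q_0>0$. For $t<t_1$, induction in (16) gives $\Delta q_t>0$, $|\Delta a_t|\le4\gamma e^{-c}\le8\gamma q_{t+1}$ and
$$\Delta H_t\ge c\,[(a_t+b_t)\Delta q_t+Vq_{t+1}/4]. \tag{18}$$
In particular, $\Delta q_{t+1}\ge cVe^{-2c}/32$.

With $\rho=e^{-c/2}$, we claim that, for $t_0\le t\le t_1$,
$$d_t\le\rho\,\Delta q_t,\qquad\alpha_t\le5\rho\gamma e^{-c},\qquad\beta_t\le\rho V/8. \tag{19}$$
This holds at $t_0$ by (ii). Suppose that it holds up to some $t<t_1$. Then $\tilde q_t\le q_{t+1}$, and (16) and (18) give $|\tilde H_t-H_t|\le\rho\,\Delta H_t$. Since $\sigma$ is increasing and convex on the negative half-line, $d_{t+1}\le\rho\,\Delta q_{t+1}$. The bound on $\alpha_{t+1}$ follows from (17). Finally, summing the second line of (16), we obtain
$$\beta_{t+1}\le O(e^{-2c/3})+\rho\,b_tq_{t+1}=O(\rho/c).$$
This proves (19).

*(iv) The switch.* At $t_1$ we have $z=1+o(1)$, $y\ge1-o(1)$ and $e^{y-1}-y\ge\gamma/e-o(1)$. The function $e^{y-1}-y$ vanishes at 1 and increases beyond it. Hence $y$ gains at least $\gamma/3$ per step until it passes 4, and $n-t_1=O(\ln c)$ by (i).

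For $t<n$, the bound $q_{t+1}\le e^{-2c/3}$ implies $(a_t+b_t)q_t\le1$. Let $Z=d/q+\alpha+\beta$. Then (16) gives $|\tilde H-H|\le cZ$. Since $\ln\sigma$ is 1-Lipschitz, $Z'\le3cZ+2e^{-4c}$ as long as $cZ\le1$. From $Z_{t_1}=O(\rho)$ we conclude that $Z\le\rho\,c^{O(\ln c)}=o(1/c)$ up to time $n$.

The perturbed orbit therefore has the same cost as the reference, up to a factor $1+o(1)$. At time $n$ it has $\tilde q=(1+o(1))e^{-2c/3}$, $\tilde b=(1+o(1))\Lambda$ and $\tilde a\le2$. Thus $\tilde H_n\ge e^{c/4}$, and the network switches with a new error below $e^{-c}$. The new active gain is $\tilde b_L=(1+o(1))\Lambda$. From $t_0$ on, $\tilde a$ stays in the invariant interval
$$\left[\,1-e^{-4c}/V,\ \ \frac{1+e^{-4c}/V}{1-\max_{t\le n}\tilde q_t}\,\right],$$
so the new silent gain is within $2e^{-2c/3}$ of 1. This restores (14). Every dwell therefore lasts $L$ steps and costs $(1+o(1))/(2cV)$, which gives the stated values of $\bar\varepsilon$ and $\nu$. ∎

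At equal small error, and with the other parameters optimised in each case, facilitation thus multiplies the best switching rate by $1/U$. For the value $U=0.1$ used by Torres et al. (2007), this is a factor of ten. No other rule (4) with the same $U$ does better to leading order.

Facilitation has more room to act when $U$ is small, so we next let $U$ depend on the error. The exponent of the trade-off then changes.

**Theorem 3.** *Consider rules (4) with $F'\le2F$ and $F\le1-1/\tau$, for arbitrary $U>0$.*

*(a) Every trajectory satisfies $\nu\le5\sqrt{\bar\varepsilon}$.*

*(b) There are such networks, with two types of synapse, and trajectories with arbitrarily small $\bar\varepsilon$, for which*
$$\nu\ge\frac{\sqrt{\bar\varepsilon}}{12\ln(1/\bar\varepsilon)}.$$

*Proof of (a).* We may suppose that there are infinitely many switches. The condition $F\le1-1/\tau$ ensures that $X\ge1$ after the first step, so all gains lie in $[U,\tau]$.

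Let $l_k$ be the active gain at the last step of the $k$th dwell. Let the next dwell have length $L$ and cost $W$, and follow the same population to its last step. Each $X$ grows by a factor of at most $1+L\le2L$. Each $F$ grows by a factor of at most $2^{1+J}$, where $J$ counts the spikes of the neuron in the new dwell. This count is independent of the earlier state, and $\langle2^J\rangle\le e^W$. At the end of the dwell, therefore, $b\le4Le^Wl_k$.

A switch requires $a(1-\varepsilon)\le b\varepsilon$, and $\varepsilon\le\min(W,1/2)$. Hence
$$l_{k+1}\le8WLe^W\,l_k.$$
Take logarithms and average over the first $k$ dwells. Since $\ln l_k$ is bounded, concavity gives $8\bar W\bar Le^{\bar W}\ge1-o(1)$ as $k\to\infty$, where bars denote these averages.

Let $\varepsilon_k=\bar W/\bar L$ be the mean error up to that time. If $\bar W\ge1$, then $1/\bar L\le\varepsilon_k\le\sqrt{\varepsilon_k}$. Otherwise $1/\bar L^2\le(8e+o(1))\varepsilon_k$. As $8e<25$, the claim follows.

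*Proof of (b).* Take $c$ large, $L=\lceil5ce^c\rceil$, $\tau=L^2$ and $r=1-1/\tau$. A fraction $1/c$ of the neurons have purely depressing synapses, with $F=r$. The others have
$$F=\frac{2r}{\max(L-1-k,\,2)},$$
where $k$ is the number of consecutive spikes that the neuron has just fired. All the hypotheses hold, with $U=2r/(L-1)$. The facilitating synapses will release their resources at a steady rate until these run out, and the depressing ones will then trigger the switch.

For a facilitating synapse, put $g=FX$. A spike gives
$$g'=r\,\frac{(L-3-k)\,g+2}{L-2-k}\quad(k\le L-4),\qquad X'=1,\ \ g'=r\quad(k\ge L-3). \tag{20}$$
The fraction is a weighted mean of $g$ and 2. A silent step gives $g'=2rX'/(L-1)$.

We show that the following conditions at the start of a dwell reproduce themselves after $L$ steps, with the populations exchanged. They can clearly be imposed initially.

- The error is at most $3e^{-2c}$, and all $X\ge1$.
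- For each type, the mean of $X$ is at most $2L$ in the active population and at most $L$ in the silent one.
- All but a fraction $c^{-2}$ of the active facilitating synapses have $k=0$ and $X\ge L-1$.

Suppose that $\varepsilon\le3e^{-2c}$ up to some time $t\le L-3$. The fraction of neurons which have made an error in this dwell is then $O(ce^{-c})$. By (20), all but a fraction $O(c^{-2})$ of the active facilitating synapses have $g\ge2r^L\ge2-2/L$. The depressing ones have $FX\ge r$. Thus $a\ge2-1/c-O(c^{-2})$, while $b\le2L$, and so $H\le-2c+1+o(1)$. By induction, $\varepsilon\le3e^{-2c}$ up to time $L-2$.

At times $L-2$ and $L-1$, an active facilitating synapse which has missed no spike has $g=r$. One which has missed a spike has $g\le2+2(X(0)+L)/(L-1)$, by (20) applied from its last silent step. This bound has mean at most 9 and is independent of the spikes in the dwell. For the active depressing synapses, $\langle X\rangle'=r\varepsilon\langle X\rangle+1$. At both times, therefore, $a=1+O(ce^{-c})$.

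It follows that $\varepsilon(L-1)=(1+o(1))e^{-c}$. The depressing synapses which have stayed silent ensure that $b(L-1)\ge(1-o(1))L/c$. Hence $H(L-1)\ge(4-o(1))c$, and the network switches with a new error below $e^{-3c}$.

Neurons which fired throughout the dwell end with $X=1$. In their population, each type thus has mean $X$ at most $1+3L\cdot O(ce^{-c})\le L$. In the other population the means are at most $2L$, and neurons which stayed silent have $k=0$ and $X\ge\sum_{j=0}^{L-1}r^j\ge L-1$. The three conditions are restored.

Finally, $\bar\varepsilon\le3e^{-2c}+2e^{-c}/L\le4e^{-2c}$ and $\nu=1/L\ge e^{-c}/(6c)$. The first inequality gives $e^{-c}\ge\sqrt{\bar\varepsilon}/2$ and $c\le\ln(1/\bar\varepsilon)$, which proves (b). ∎

So far we have measured accuracy by a time average. Figure 5 of Torres et al. (2007) uses instead the peak overlap, together with the half period. These quantities are also constrained.

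**Theorem 4.** *Consider a rule (4) with $F\le1-1/\tau$, and a trajectory whose dwells last at most $L$ steps, where $L\ge2$. At all sufficiently late times,*
$$1-|m(t)|\ge\exp(-CL\ln L),$$
*where $C$ depends only on $U$. For each $U<1$, the order $L\ln L$ is attained.*

*Proof.* Each population is active at least once in any $L+1$ consecutive steps. By (7),
$$Y_\pm(t+L+1)\le(1-U/2)Y_\pm(t)+L+1.$$
Since $X\ge1$, both gains eventually lie in $[U,Q]$, where $Q=3(L+1)/U$.

If $c\le(4/U)\ln(4Q/U)$, the claim follows from $\varepsilon\ge e^{-cQ}/2$. Otherwise, $\varepsilon\le U/(4Q)$ would imply $H\le-cU/4$, and hence $\varepsilon'\le U/(4Q)$ with no switch. This would repeat for ever. So $\varepsilon>U/(4Q)$ at all late times, which is stronger than the claim.

In the purely depressing network of Theorem 2, every dwell after the first starts with $a=(U+o(1))L$, and $c=(1+o(1))\ln L$. One step later, $1-|m|=\exp[-(U+o(1))L\ln L]$. ∎

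## 4 Conclusion

Facilitation can improve speed and accuracy together, but at fixed $U$ and small error its benefit is a constant factor. The silent population needs a long time to recover enough resources to escape, and it fires erroneously while it waits. The best that a facilitation rule can do, to leading order, is to keep the release fraction close to one, and the standard rule already achieves this. Since $\bar\varepsilon\ln(1/\bar\varepsilon)$ is asymptotically the binary entropy of the mean error, Theorem 1 says that this entropy amounts to at least half a nat per neuron and per switch. When $U$ may vanish, a division of labour between depressing and facilitating synapses makes the error almost quadratic in the switching rate.

Theorems 1 and 2 extend directly to two independent unbiased patterns. The covariance rule does not couple the neurons on which the patterns agree to those on which they differ, so the network splits into two copies of (1). Its error relative to the nearest pattern or anti-pattern is the mean of their errors, and it changes attractor whenever either copy switches. Adding the counts in the proof of Theorem 1 gives the constant $4V$. Two copies of the trajectory in Theorem 2, run out of step, attain it.

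The sharp constants concern the limit of small error, which requires $T\tau_{\rm rec}\to0$. They are not quantitative predictions for the simulations of Torres et al. (2007), and our examples use very long synaptic time constants. We have not treated three or more patterns. Nor have we decided whether Theorem 1 holds uniformly as $U\to0$ when all synapses follow the standard rule.
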